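# Imperfect Information Removes the Quantum Speedup for Game Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much quantum computation helps in solving two-player zero-sum extensive-form games with imperfect information. About $\sqrt N$ quantum queries suffice to evaluate a perfect-information win–lose tree with $N$ nodes, or a matrix game with $N$ actions. We show that this speedup does not survive imperfect information. For every $\gamma>0$ there is a constant $\varepsilon>0$ such that estimating the value of an $N$-node game within $\varepsilon$ takes $N^{1-\gamma}$ quantum queries. This holds even if the tree is known, the payoffs are deterministic, and each player moves at most once. With random rewards the bound becomes $N^{1-\gamma}/\varepsilon$ for all smaller $\varepsilon$. We also give an algorithm that finds an $\varepsilon$-Nash equilibrium from $\widetilde O((XA+YB)/\varepsilon)$ quantum episodes, where $X,Y$ count information sets and $A,B$ count actions. This is optimal up to logarithmic factors and improves the optimal classical rate by a factor $1/\varepsilon$.

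## 1 Introduction

| Games | Task | Complexity | Reference |
|---|---|---|---|
| Imperfect information, classical | $\varepsilon$-NE | $\widetilde\Theta(N/\varepsilon^2)$ | Bai et al. (2022) |
| Perfect information without chance, quantum | winner | $\Theta(\sqrt N)$ | Reichardt (2011) |
| Matrix games, quantum | $\varepsilon$-NE | $\widetilde O(\sqrt N/\varepsilon^{2.5}+1/\varepsilon^3)$ | Bouland et al. (2023) |
| **Imperfect information, quantum** | value | at least $N^{1-\gamma}/\varepsilon$ | Theorem 6 |
| **Imperfect information, quantum** | $\varepsilon$-NE | $\widetilde\Theta(N/\varepsilon)$ | Corollary 5, Proposition 7 |

*Table 1: Episodes or payoff queries needed for games of size $N$. The first row omits horizon factors. The fourth holds for every $\gamma>0$ and $\varepsilon\le\varepsilon_0(\gamma)$.*

Imperfect-information extensive-form games (IIEFGs) model sequential competition in which players hold private information, as in poker. The main obstacle to solving them is their size. Suppose the players have $X$ and $Y$ information sets (infosets), with $A$ and $B$ actions at each. Bai, Jin, Mei and Yu (2022) proved that about $(XA+YB)/\varepsilon^2$ episodes are necessary and sufficient to learn an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE).

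Their lower bound is a multi-armed bandit, with no opponent and no hidden information. It therefore does not tell us whether imperfect information is itself a source of difficulty. This matters once the simulator can be run on a quantum computer, because the bandit can then be solved with about the square root as many episodes (Wang et al., 2021).

A square-root speedup in the size also holds for both building blocks of an IIEFG. Sequential games without hidden information are AND–OR trees, and simultaneous one-move games are matrix games. It is natural to expect the same speedup for all IIEFGs. We show that it fails almost completely, and that a speedup in the accuracy remains.

Our contributions are the following.

- We design Balanced Quantum Mirror Descent, which finds an $\varepsilon$-NE from $\widetilde O((XA+YB)/\varepsilon)$ quantum episodes in a game of any depth (Section 3). Its regularizer uses the balanced exploration policies of both players.
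- Our main result is a lower bound of $N^{1-\gamma}/\varepsilon$ for estimating the value of an $N$-node game (Section 4). No quantum algorithm can therefore use $f(\varepsilon)N^{1-c}$ queries, for any function $f$ and any $c>0$. Since the output is one number, the bound does not come from the cost of writing down a policy.
- We extend the lower bound to agents that compute their moves during play (Section 5).

### 1.1 Related work

**Learning IIEFGs classically.** Kozuno et al. (2021) obtained a sample complexity quadratic in the number of infosets. Bai et al. (2022) made it linear, building on the balanced strategy of Farina et al. (2020). Fiegel et al. (2023) found the optimal dependence on the horizon. We use the balanced policy in the form given by Fiegel et al. (2024).

**Quantum algorithms for games.** The speedup for game trees is due to Farhi et al. (2008), Ambainis et al. (2010) and Reichardt (2011). Speedups for matrix games were given by van Apeldoorn and Gilyén (2019), Li et al. (2019) and Bouland et al. (2023). See also the recent preprint arXiv:2612.39580 on Heisenberg-scaling estimation; we claim no priority for our upper bound in the special case of matrix games. Maresch et al. (2026) use quantum estimation of expectations inside counterfactual regret minimization. We know of no earlier lower bound above $\sqrt N$ for the value of an $N$-node game at constant accuracy.

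**Variance reduction.** Our algorithm uses the quantum mean estimator of Cornelissen et al. (2022), debiased as in Sidford and Zhang (2023). Regularizing toward a reference point, and sampling from a mixture with it, come from Carmon et al. (2020). We also use averaged reference points (Alacaoglu and Malitsky, 2022), nested reference points (Zhou et al., 2018), and the reflected step of Malitsky and Tam (2020).

**Query lower bounds.** We use the polynomial method (Beals et al., 2001). Raising the degree by repeatedly encoding a string as a list of pointers is the idea of Bun and Thaler (2017), developed by Bun et al. (2018) and, with sparse encodings, by Sherstov (2022). Our moment matching follows Špalek (2008) and Wu and Yang (2019). Behnezhad et al. (2024) prove a classical bound with the same order of quantifiers for approximate matching. Games with private communication can referee general computations, but with a large increase in size (Feige and Kilian, 1997). The new step here is a pointer encoding decoded by a game of *nearly linear size* with a *constant gap* in value.

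## 2 Preliminaries

**Games.** We consider finite two-player zero-sum games with perfect recall. A play ends at a leaf $z$, where the max-player receives a random reward $r\in[0,1]$ with mean $\bar r_z$. A *sequence* of a player is an infoset–action pair, or the empty sequence. Let $N$ be the total number of sequences of both players, so that $N=XA+YB+2$ in the notation above. The model of Bai et al. has $H$ rewards per episode. Dividing their sum by $H$ puts it in our form and replaces $\varepsilon$ by $\varepsilon/H$.

**Policies and equilibria.** Policies $\mu,\nu$ are written in sequence form: $\mu_\sigma$ is the product of the max-player's action probabilities along $\sigma$. The pairs $\pi=(\mu,\nu)$ form a polytope $\Pi\subset[0,1]^N$.

An episode ends with last sequences $(\sigma,\tau)$ with probability $\mu_\sigma C_{\sigma\tau}\nu_\tau$, where $C\ge0$ depends only on chance. Put $U_{\sigma\tau}=C_{\sigma\tau}\mathbb E[r\mid\sigma,\tau]$. The expected reward is $\mu^\top U\nu\in[0,1]$, and the value is $V^\star=\max_\mu\min_\nu\mu^\top U\nu$. Define
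$$F(\pi)=(U\nu,\,-U^\top\mu),\qquad \mathrm{NEGap}(\pi)=\max_{u\in\Pi}\langle F(\pi),u\rangle .$$
The map $F$ is linear and $\langle F(\pi),\pi\rangle=0$. An $\varepsilon$-NE is a pair with $\mathrm{NEGap}(\pi)\le\varepsilon$.

**Quantum episodes.** Running a simulator reversibly gives, for each $\pi$, a unitary $O_\pi$ with
$$O_\pi|0\rangle=\sum_\omega\sqrt{\mathbb P^\pi(\omega)}\,|\omega\rangle .$$
Here $\omega$ ranges over finitely many records of an episode. A *quantum episode* is one call to $O_\pi$ or its inverse, possibly controlled. Our algorithm controls both players, knows their two infoset trees, and reads only $(\sigma,\tau,r)$ from $\omega$.

**Payoff queries.** Our lower bounds allow stronger access. The algorithm knows the whole game except the means $\bar r_z$. A *payoff query* takes a superposition of leaves $z$ and rotates a qubit by the angle $\arcsin\sqrt{\bar r_z}$. Inverse and controlled queries are allowed. For Bernoulli rewards, one query implements a quantum episode. For $\bar r_z\in\{0,1\}$, this is the standard bit query up to a factor of two.

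All our bounds count oracle calls. The notation $\widetilde O$ hides polylogarithmic factors, and logarithms are natural.

### 2.1 Balanced exploration policy

**Definition 1 (Balanced policy).** Let $s(\sigma)$ be the number of the max-player's sequences that extend $\sigma$, including $\sigma$. The balanced policy plays $\mu^\star(a\mid x)\propto s(x,a)$. Define $\nu^\star$ in the same way, and put $\pi^\star=(\mu^\star,\nu^\star)$.

Its balancing property (Lemma B.1) is
$$\sum_{k=1}^N\frac{\pi_k}{\pi^\star_k}=N\qquad\text{for all }\pi\in\Pi. \tag{1}$$

## 3 Quantum mirror descent

### 3.1 Doubly balanced KL

**Definition 2 (Doubly balanced KL).** A vector $w\in\mathbb R^N$ is *doubly balanced* if, for all $k$,
$$|F_k(\pi^\star)|+\frac1{N\pi^\star_k}\le w_k\le|F_k(\pi^\star)|+\frac3{N\pi^\star_k}.$$
For such $w$, define $\|z\|=\sum_kw_k|z_k|$, its dual norm $\|g\|_*=\max_k|g_k|/w_k$, and
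$$\mathrm D(\pi\|\pi')=\sum_kw_k\Big(\pi_k\log\frac{\pi_k}{\pi'_k}-\pi_k+\pi'_k\Big),\qquad \mathrm{Hel}^2(\pi,\pi')=\sum_kw_k\Big(\sqrt{\pi_k}-\sqrt{\pi'_k}\Big)^2 .$$

The term $1/(N\pi^\star_k)$ plays the role of the weights of Bai et al. It compensates for importance sampling over the player's own actions. The term $|F_k(\pi^\star)|$ is the reward at sequence $k$ against the *opponent's* balanced policy. Because of this term, a step that is short for one player changes the opponent's gradient by an amount that is cheap to estimate.

**Lemma 3 (Estimating gradient differences).** Let $w$ be doubly balanced, $\pi\in\Pi$, $\pi'\in\Pi\cup\{0\}$ and $n\ge1$. There is a procedure $\mathrm{Est}(\pi,\pi',n)$ that uses $\widetilde O(n)$ quantum episodes in expectation and returns $g$ with
$$\mathbb Eg=F(\pi-\pi'),\qquad \mathbb E\|g-F(\pi-\pi')\|_*^2\le\frac{N^2}{n^2}\,\mathrm{Hel}^2(\pi,\pi').$$

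### 3.2 Algorithm and theoretical guarantee

The algorithm keeps a reference point $a_j$ for each time scale $2^j$.

> **Algorithm 1: Balanced Quantum Mirror Descent**
>
> **Input:** $T=2^J$ and a doubly balanced $w$. Set $\eta=1/(50N)$, $\pi^0=\pi^{-1}=\pi^\star$ and $a_{J+1}=0$.
>
> For $t=1,\dots,T$:
>
> 1. For each $j=J,J-1,\dots,0$ such that $2^j$ divides $t-1$:
>    - Let $a_j$ be the average of $\pi^{t-2^j},\dots,\pi^{t-1}$, or $\pi^\star$ if $t=1$.
>    - Set $g_j=\mathrm{Est}(a_j,a_{j+1},2^j)$.
> 2. Set $g^t=\sum_{j=0}^Jg_j+\mathrm{Est}(\pi^{t-1},\pi^{t-2},1)$.
> 3. Set $\pi^t=\arg\max_{\pi\in\Pi}\ \eta\langle g^t,\pi\rangle-\sum_{j=0}^J2^{-j}\,\mathrm D(\pi\|a_j)$.
>
> **Output:** $\bar\pi=\frac1T\sum_{t=1}^T\pi^t$.

**Theorem 4 (Convergence).** For $T\ge2$, Algorithm 1 uses $\widetilde O(T)$ quantum episodes in expectation, and
$$\mathbb E\,\mathrm{NEGap}(\bar\pi)=O\Big(\frac{N\log N\log T}{T}\Big).$$

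**Corollary 5 (Learning an NE).** With probability at least $1-\delta$, one can find an $\varepsilon$-NE and estimate $V^\star$ within $\varepsilon$ using
$$\frac N\varepsilon\,\mathrm{polylog}\Big(\frac N{\varepsilon\delta}\Big)$$
quantum episodes.

**Overview of techniques.** The proofs are in Appendix C. Each estimate is used for as many rounds as its budget $n$, so every time scale costs $\widetilde O(T)$ episodes. Quantum error decays as $1/n$. The error accumulated over those $n$ rounds therefore depends only on the distance between two reference points. The update produces negative terms that measure these distances at all scales, and those terms absorb the error.

## 4 Lower bound

**Theorem 6 (Estimating the value).** For every $\gamma\in(0,1)$ there is $\varepsilon_0>0$ with the following property. For all sufficiently large $N$, there is a game tree with at most $N$ nodes and $N$ sequences, in which each player moves at most once, such that:

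**(a)** If the payoffs are deterministic and lie in $\{0,1\}$, estimating $V^\star$ within $\varepsilon_0$ with probability $2/3$ requires at least $N^{1-\gamma}$ payoff queries.

**(b)** If the rewards are Bernoulli, then for every $\varepsilon\le\varepsilon_0$, estimating $V^\star$ within $\varepsilon$ with probability $2/3$ requires at least $N^{1-\gamma}/\varepsilon$ payoff queries.

If the whole policy must be written down, a standard counting argument shows that Corollary 5 is tight up to logarithms.

**Proposition 7 (Writing down an NE).** For $\varepsilon\le1/8$ and large $N$, outputting an $\varepsilon$-NE with probability $2/3$ requires $\Omega(N/\varepsilon)$ payoff queries in the worst case.

### 4.1 The hard game

**Parameters.** Put $\alpha=\gamma/4$ and $L=\lceil32/\alpha\rceil$. Choose a positive integer $K$ large enough that
$$G=22K,\qquad \Lambda=(16G)^L\qquad\text{satisfy}\qquad L\Lambda e^{-K}\le1/100. \tag{2}$$
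These constants depend only on $\gamma$. Let $n$ be large, and let $q$ be the least power of $16$ with $q\ge n^{2\alpha}$. Put
$$m=\lceil8\log(q+1)\rceil,\qquad\lambda=\lceil n^{\alpha/32}\rceil,\qquad t=\lfloor n^{1-\alpha}\rfloor .$$
Asymptotic notation in this section and Appendix D refers to $n\to\infty$ with $\gamma$ fixed.

**Positions and cells.** Define disjoint sets of *positions* $\mathcal V_0,\dots,\mathcal V_L$ and *cells* $\mathcal C_0,\dots,\mathcal C_{L-1}$ by
$$\mathcal V_0=[n],\qquad\mathcal C_\ell=\mathcal V_\ell\times[2m],\qquad\mathcal V_{\ell+1}=\mathcal C_\ell\times[G].$$
Fix two standard objects, supplied by Lemma A.2:

- Sets $S_0,\dots,S_q\subset[2m]$ of size $m$ with $|S_a\setminus S_{a'}|\ge m/4$ for $a\ne a'$.
- A $q$-regular multigraph on each $\mathcal C_\ell$ whose normalized adjacency matrix has all nontrivial eigenvalues at most $n^{-\alpha/2}$ in absolute value.

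A *symbol* $a\in\{0,\dots,q\}$ at a position $v\in\mathcal V_\ell$ has two roles. If $\ell<L$, it *demands* the cells $(v,i)$ with $i\in S_a$. If $\ell>0$ and $a\ne0$, it *points to* a cell $\Gamma(v,a)\in\mathcal C_{\ell-1}$. For $v=(c,g)$, this cell is the $a$-th neighbor of $c$.

**Rules.** The unknown input is a string $y$ of symbols indexed by $\mathcal V_L$. Chance picks one of the $2L+2$ branches below uniformly, and then a uniform position $v$ from the indicated set. The max-player sees only $v$ and names a symbol $a$. The min-player, if called, sees only a cell and chooses $b\in\{0,1\}$.

| Branch | Position in | Cell shown to the min-player | Score |
|---|---|---|---|
| top | $\mathcal V_0$ | none | $\mathbf 1\{a=1\}$ |
| demand $\ell$, for $0\le\ell<L$ | $\mathcal V_\ell$ | a uniform cell demanded by $a$ | $-\Lambda b/2$ |
| supply $\ell$, for $0\le\ell<L$ | $\mathcal V_{\ell+1}$ | $\Gamma(v,a)$, or none if $a=0$ | $\Lambda Gb$, or $0$ if $a=0$ |
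| input | $\mathcal V_L$ | none | $-\Lambda\mathbf 1\{a\ne y_v\}$ |

A final chance move turns the score into a payoff in $\{0,1\}$ with mean $\frac12+\frac{\text{score}}{2\Lambda G}$. In the input branch it leads to leaves with payoffs $\mathbf 1\{a=y_v\}$, $1$ and $0$, with probabilities $\frac1{2G}$, $\frac12-\frac1{2G}$ and $\frac12$. Thus the chance probabilities do not depend on $y$, and each payoff depends on at most one symbol. The tree has $n^{1+2\alpha}\,\mathrm{polylog}(n)$ nodes.

### 4.2 The hard inputs

Lemma A.3 gives distributions $\psi_0,\psi_1$ on $[0,\lambda^8]$ that share all moments of order below $\lambda$ and have mean at most $11$. They satisfy $\psi_0(\{0\})\ge23/24$ and $\psi_1([1,\infty))=1$.

Given any string $y^\ell$ on $\mathcal V_\ell$, we generate a string $y^{\ell+1}$ on $\mathcal V_{\ell+1}$ as follows.

1. Call a cell $(v,i)\in\mathcal C_\ell$ *on* if $y^\ell_v$ demands it, and *off* otherwise. Draw independent rates $\theta_c$, with $\theta_c/K\sim\psi_1$ for on cells and $\theta_c/K\sim\psi_0$ for off cells.
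2. For $v\in\mathcal V_{\ell+1}$, put
$$P_v^\theta(a)=\frac{\theta_{\Gamma(v,a)}}{Gq}\ \ (1\le a\le q),\qquad\rho_v=\sum_{a=1}^qP^\theta_v(a),\qquad P_v^\theta(0)=1-\rho_v .$$
3. Call $v$ *overloaded* if $\rho_v>1$. If some position is overloaded, let $y^{\ell+1}$ be all zeros. Otherwise draw the symbols $y^{\ell+1}_v\sim P^\theta_v$ independently.

To encode a bit $\beta\in\{0,1\}$, start from $y^0=(\beta,\dots,\beta)$ and use $y=y^L$ as the input of the game.

**Lemma 8 (The value reveals the bit).** Put $c_0=1/(4(L+1)\Lambda G)$. For large $n$, each of the following holds with probability at least $0.95$:
$$V^\star\ge\tfrac12+\tfrac34c_0\ \text{ if }\beta=1,\qquad V^\star\le\tfrac12+\tfrac14c_0\ \text{ if }\beta=0 .$$

A function of a string has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ symbols.

**Lemma 9 (Each level divides the degree).** For every $y^\ell$, the probability of an overload is $o(1)$. Moreover, let $p$ be a real function of degree $d\le t$ on strings indexed by $\mathcal V_{\ell+1}$. There is a function $\tilde p$ of degree at most $d/\lambda$ such that, for every string $y^\ell$,
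$$\big|\tilde p(y^\ell)-\mathbb E[p(y^{\ell+1})\mid y^\ell]\big|\le o(1)\cdot\|p\|_\infty .$$
Both $o(1)$ terms are uniform in $p$ and $y^\ell$.

**Overview of techniques.** The proofs are in Appendix D. A max-player policy is a claim about all the strings $y^0,\dots,y^L$. The min-player cannot tell the demand branch from the supply branch, so she gains exactly at cells where demand exceeds supply. A false claim at one level therefore forces false claims at a proportional fraction of the next level, until the input branch detects them. Each play visits only one position, which keeps the tree small.

For a query algorithm, a few pointers into a cell say nothing, because they may come from a rare off cell with a very large rate. Moment matching makes this precise. The expander makes overloads rare enough to be harmless even at degree $n^{1-\alpha}$.

Hidden information is essential here. If both players saw the whole history, one could estimate the value classically by reading the subtrees below $O(1/\varepsilon^2)$ random choices of branch and position. Each such subtree has only $n^{2\alpha+o(1)}$ nodes.

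## 5 Extension to online play

Game-playing programs often compute a move only when it is needed. A *quantum agent* knows the tree, makes payoff queries, and returns an action when told its infoset. In a perfect-information win–lose game without chance, such an agent plays optimally with $\widetilde O(\sqrt N)$ queries per move, by binary search over the available moves with Reichardt's algorithm.

**Corollary 10 (Playing a single game).** Take the tree and the constant $\varepsilon_0$ of Theorem 6. Suppose two independent quantum agents induce an $(\varepsilon_0/2)$-NE for every assignment of payoffs in $\{0,1\}$. Then one of them makes $\Omega_\gamma(N^{1-\gamma})$ queries in some play, counting preprocessing.

*Proof.* The expected payoff when they play each other is within $\varepsilon_0/2$ of $V^\star$. Averaging $O(\varepsilon_0^{-2})$ independent plays estimates $V^\star$ within $\varepsilon_0$. Apply Theorem 6(a). ∎

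## 6 Conclusion

Quantum access improves the sample complexity of IIEFGs from $N/\varepsilon^2$ to $N/\varepsilon$, up to logarithms. The dependence on size stays almost linear, even for estimating the value or playing one game. Two questions remain open. Our construction has $\varepsilon_0=\gamma^{O(1/\gamma)}$ as $\gamma\to0$, and we do not know whether a single accuracy works for all $\gamma$. We also do not know whether the gate complexity can match the query bound of Corollary 5.

## A Technical tools

**Lemma A.1 (Cornelissen et al., 2022, Section 3).** Suppose $O|0\rangle=\sum_\omega\sqrt{\mathbb P(\omega)}|\omega\rangle$. Let $Z(\omega)\in\mathbb R^d$ be a known function with covariance matrix $\Sigma$. For $n\ge1$ and $\delta\in(0,1/4]$, a quantum algorithm makes $n\,\mathrm{polylog}(nd/\delta)$ calls to $O$ and its inverse and returns $\hat m$ such that, with probability at least $1-\delta$,
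$$\|\hat m-\mathbb EZ\|_\infty\le\frac{\sqrt{\operatorname{tr}\Sigma}}n\le\frac{\sqrt{\mathbb E\|Z\|_2^2}}n .$$

**Lemma A.2 (Codes and expanders).** For large $n$, the sets and multigraphs of Section 4.1 exist.

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $m/4$ covers at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. A greedy choice therefore gives $q+1\le e^{m/8}$ words at pairwise distance at least $m/4$. Identify each word $x$ with the set $\{(i,x_i):i\in[m]\}$.

Friedman (2008) shows that, for even $d\ge4$, $\epsilon>0$ and every large enough number of vertices, some $d$-regular multigraph has all nontrivial eigenvalues at most $2\sqrt{d-1}+\epsilon$ in absolute value. For $d=16$ the normalized eigenvalues can thus be made at most $1/2$. The power of this graph with degree $q$ has normalized eigenvalues at most $q^{-1/4}\le n^{-\alpha/2}$. ∎

**Lemma A.3 (Moment matching).** For every integer $\lambda\ge2$, the distributions $\psi_0,\psi_1$ of Section 4.2 exist.

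*Proof.* For a polynomial $f$ of degree below $\lambda$, Lagrange interpolation gives
$$f(0)=\sum_{i=1}^\lambda c_if(i^8),\qquad c_i=\prod_{j\ne i}\frac{j^8}{j^8-i^8}.$$
The sign of $c_i$ is $(-1)^{i-1}$, and
$$|c_i|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\cdot\prod_{j\ne i}\frac{j^6}{(j^2+i^2)(j^4+i^4)} .$$
The first product equals $2(\lambda!)^2/((\lambda-i)!(\lambda+i)!)\le2$. For $i\ge2$, the factors of the second product are at most $i^{-6}$ for $j=1$, at most $1/4$ for $1<j<i$, and at most $1$ otherwise. Hence $|c_i|\le2i^{-6}4^{2-i}$ for $i\ge2$.

Put $W=1+\sum_{i\text{ even}}|c_i|$, so that $1\le W\le1+\frac2{64}\cdot\frac43=\frac{25}{24}$. Define
$$\psi_0=\frac1W\Big(\delta_0+\sum_{i\text{ even}}|c_i|\,\delta_{i^8}\Big),\qquad\psi_1=\frac1W\sum_{i\text{ odd}}c_i\,\delta_{i^8}.$$
By the interpolation formula, both are probability distributions and their moments below $\lambda$ agree. The common mean is at most $2\sum_{i\text{ even}}i^24^{2-i}<11$. Finally, $\psi_0(\{0\})=1/W\ge23/24$. ∎

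The next lemma is the polynomial method for fractional queries, in the spirit of Cleve et al. (2009).

**Lemma A.4 (Weak queries have low degree).** Suppose each $\bar r_z$ depends on at most one symbol of a string $y$, and $|\bar r_z-\frac12|\le\kappa/2$ with $0<\kappa\le1$. Let $d\ge1$ be an integer. If an algorithm makes $Q\le d/(6\kappa)$ payoff queries, its final state is within $2^{-d}$ of a vector-valued function of $y$ of degree at most $d$. Its acceptance probability is within $3\cdot2^{-d}$ of a function of degree at most $2d$.

*Proof.* Defer all measurements. The rotation angle at $z$ is $\frac\pi4+\frac12\arcsin(2\bar r_z-1)$, which is within $\kappa$ of $\pi/4$. Each query is therefore a fixed unitary plus a perturbation of norm at most $\kappa$ and degree at most one.

Expand the final state in these perturbations. The terms of order $j$ have degree at most $j$. For $j>d$, their total norm is at most $\binom Qj\kappa^j\le(eQ\kappa/j)^j\le2^{-j}$. Dropping them proves the first claim. Taking the squared norm of a projection proves the second. ∎

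## B Properties of the game

**Lemma B.1 (Balancing property; Bai et al., 2022; Fiegel et al., 2024).** Equation (1) holds, and $\pi_k^\star\ge1/N$ for all $k$.

*Proof.* For each extension $\sigma'$ of $\sigma$, multiply the ratios $\mu(a\mid x)/\mu^\star(a\mid x)$ along the path from $\sigma$ to $\sigma'$. Let $f(\sigma)$ be the sum of these products. Then
$$f(\sigma)=1+\sum_x\sum_a\frac{\mu(a\mid x)}{\mu^\star(a\mid x)}f(x,a),$$
where $x$ ranges over the infosets immediately after $\sigma$. If $f=s$ below $\sigma$, the inner sum equals $\sum_as(x,a)$, so $f(\sigma)=s(\sigma)$. Applying this to the empty sequence of each player gives (1). Choosing $\pi$ with $\pi_k=1$ gives the second claim. ∎

**Lemma B.2 (Geometry).** Let $w$ be doubly balanced and put $R=5+5\log N$. For $\pi,\pi'\in\Pi$ and $z,z'\in\mathbb R^N$:

**(a)** $\langle w,\pi\rangle\le5$ and $\mathrm D(\pi\|\pi^\star)\le R$.

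**(b)** $\|\pi-\pi'\|^2\le20\,\mathrm{Hel}^2(\pi,\pi')\le20\,\mathrm D(\pi\|\pi')$.

**(c)** $|\langle F(z),z'\rangle|\le N\|z\|\,\|z'\|$.

*Proof.* (a) By (1), $\langle w,\pi\rangle\le\mu^\top U\nu^\star+\mu^{\star\top}U\nu+3\le5$. The second bound follows because $\pi_k/\pi_k^\star\le N$.

(b) Cauchy–Schwarz gives $\|\pi-\pi'\|^2\le2\langle w,\pi+\pi'\rangle\,\mathrm{Hel}^2(\pi,\pi')$. The second inequality follows from $a\log(a/b)\ge2a-2\sqrt{ab}$.

(c) We have $w_\sigma\ge U_{\sigma\tau}\nu^\star_\tau$ and $w_\tau\ge1/(N\nu^\star_\tau)$. Hence $0\le U_{\sigma\tau}\le Nw_\sigma w_\tau$. Sum over $\sigma$ and $\tau$. ∎

## C Proofs for Section 3

### C.1 Proof of Lemma 3

We estimate $U(\nu-\nu')$; the other half of $F$ is symmetric. Put $\bar\nu=(\nu+\nu')/2$, or $\bar\nu=\nu$ if $\pi'=0$. For an episode played under $(\mu^\star,\bar\nu)$, define
$$Z=r\,\frac{\nu_\tau-\nu'_\tau}{\bar\nu_\tau}\,\mathbf e_\sigma .$$
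Then $\mathbb EZ_\sigma=\mu^\star_\sigma\,(U(\nu-\nu'))_\sigma$. Using $r^2\le r$ and $(\sqrt{\nu_\tau}+\sqrt{\nu'_\tau})^2\le4\bar\nu_\tau$,
$$\mathbb E\|Z\|_2^2\le\sum_{\tau:\bar\nu_\tau>0}(U^\top\mu^\star)_\tau\frac{(\nu_\tau-\nu'_\tau)^2}{\bar\nu_\tau}\le4\,\mathrm{Hel}^2(\pi,\pi')=:\chi .$$

For $i\ge0$, let $\hat m_i$ be the output of Lemma A.1 with parameter $n_i=2^{3i/4}n$ and failure probability $1/(4n_i^2)$. Clip its coordinates to $[-\sqrt\chi,\sqrt\chi]$. This interval contains every coordinate of $\mathbb EZ$, so
$$\mathbb E\|\hat m_i-\mathbb EZ\|_\infty^2\le2\chi/n_i^2 .$$

Draw $I\ge1$ with $\mathbb P(I=i)=2^{-i}$ and put $\hat m=\hat m_0+2^I(\hat m_I-\hat m_{I-1})$. This estimator has three properties.

- Its mean telescopes to $\lim_i\mathbb E\hat m_i=\mathbb EZ$.
- Its expected cost is $\sum_i2^{-i}\,\widetilde O(n_i)=\widetilde O(n)$.
- Its mean squared error in $\ell_\infty$ is $O(\sum_{i\ge0}2^i\chi/n_i^2)=O(\chi/n^2)$.

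Return $g_\sigma=\hat m_\sigma/\mu^\star_\sigma$. Since $w_\sigma\mu^\star_\sigma\ge1/N$, the error in $\|\cdot\|_*$ is at most $N\|\hat m-\mathbb EZ\|_\infty$. Multiplying $n$ by an absolute constant gives the stated bound. ∎

### C.2 Proof of Theorem 4

Level $j$ makes $T/2^j$ calls of expected cost $\widetilde O(2^j)$, and step 2 makes $T$ calls of expected cost $\widetilde O(1)$. This proves the cost bound.

All iterates are strictly positive, because $\Pi$ contains the positive point $\pi^\star$ and $x\log x$ has slope $-\infty$ at zero. Write $a_j^t$ for the reference point in round $t$, and note that $a_0^t=\pi^{t-1}$. Define
$$\Delta^t=\pi^t-\pi^{t-1},\qquad E_j=2^{-j}\sum_{t=1}^T\mathrm{Hel}^2(\pi^t,a_j^t),\qquad E=\sum_{j=0}^JE_j .$$

Number the calls to Est in order. Call $s$ has arguments $(p_s,p_s',n_s)$ and error $\zeta_s$, and its output is used in exactly $n_s$ consecutive rounds. Let $\bar\pi_s$ be the average iterate over those rounds, and put $\xi_s=\eta n_s\zeta_s$. By Lemma 3, the $\xi_s$ are martingale differences and
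$$\mathbb E\|\xi_s\|_*^2\le\mathbb E\,\mathrm{Hel}^2(p_s,p_s')/2500. \tag{3}$$

The differences $a_j-a_{j+1}$ telescope. So $g^t$ equals $F(\pi^{t-1})+F(\Delta^{t-1})$ plus the errors in use at round $t$. Since $\langle F(\pi^t),\pi^t\rangle=0$, every $u\in\Pi$ satisfies
$$\eta T\langle F(\bar\pi),u\rangle=\underbrace{\eta\sum_t\langle g^t,u-\pi^t\rangle}_{\rm REGRET}+\underbrace{\eta\sum_t\langle F(\Delta^t-\Delta^{t-1}),u-\pi^t\rangle}_{\rm LAG}+\underbrace{\sum_s\langle\xi_s,\bar\pi_s-u\rangle}_{\rm NOISE}.$$

**Bound on REGRET.** First-order optimality in step 3 and the three-point identity give
$$\eta\langle g^t,u-\pi^t\rangle\le\sum_{j=0}^J2^{-j}\big[\mathrm D(u\|a_j^t)-\mathrm D(u\|\pi^t)-\mathrm D(\pi^t\|a_j^t)\big].$$
On the first block of length $2^j$ we have $a_j^t=\pi^\star$. On each later block, $a_j^t$ is the average iterate of the preceding block. Since $\mathrm D(u\|\cdot)$ is convex,
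$$2^{-j}\sum_t\big[\mathrm D(u\|a_j^t)-\mathrm D(u\|\pi^t)\big]\le\mathrm D(u\|\pi^\star)\le R .$$
With Lemma B.2(b), this gives $\mathrm{REGRET}\le(J+1)R-E$.

**Bound on LAG.** Since $\Delta^0=0$, summation by parts gives
$$\mathrm{LAG}=\eta\langle F(\Delta^T),u-\pi^T\rangle+\eta\sum_t\langle F(\Delta^{t-1}),\Delta^t\rangle .$$
The first inner product is at most $4$, because $|\langle F(\pi),\pi'\rangle|\le1$ on $\Pi$. By Lemma B.2(b,c), the sum is at most $N\sum_t\|\Delta^t\|^2\le20NE_0$. Hence $\mathrm{LAG}\le4\eta+0.4E$.

**Bound on NOISE.** Split $\bar\pi_s-u=(\bar\pi_s-p_s)+(p_s-u)$. In each call, $p_s$ is the current reference point of its level; for the calls in step 2 it is $a_0^t$. Convexity and Lemma B.2(b) give $\sum_s\|\bar\pi_s-p_s\|^2\le20(E+E_0)\le40E$. Using $xy\le40x^2+y^2/160$,
$$\sum_s\langle\xi_s,\bar\pi_s-p_s\rangle\le40\sum_s\|\xi_s\|_*^2+E/4 .$$

For the other part we use the auxiliary sequence of Nemirovski et al. (2009). Let $v_1=\pi^\star$ and $v_{s+1}=\arg\min_{v\in\Pi}\langle\xi_s,v\rangle+\mathrm D(v\|v_s)$. For all $u\in\Pi$,
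$$\sum_s\langle\xi_s,v_s-u\rangle\le R+\sum_s\big[\langle\xi_s,v_s-v_{s+1}\rangle-\mathrm D(v_{s+1}\|v_s)\big]\le R+5\sum_s\|\xi_s\|_*^2 .$$
Also $\mathbb E\langle\xi_s,p_s-v_s\rangle=0$, since $p_s$ and $v_s$ are fixed before call $s$.

It remains to sum (3). The triangle inequality for $\mathrm{Hel}$ shows that the calls of level $j<J$ contribute
$$2^{-j}\sum_t\mathrm{Hel}^2(a_j^t,a_{j+1}^t)\le2E_j+4E_{j+1}.$$
The single call of level $J$ contributes $\langle w,\pi^\star\rangle\le5$, and the calls in step 2 contribute at most $E_0$. Thus $\sum_s\mathrm{Hel}^2(p_s,p_s')\le7E+5$, and
$$\mathbb E\max_u\mathrm{NOISE}\le R+\mathbb E\Big[\frac E4+\frac{45}{2500}(7E+5)\Big]\le R+0.09+0.38\,\mathbb E[E].$$

When we add the three bounds, the coefficient of $\mathbb E[E]$ is negative. Therefore
$$\mathbb E\,\mathrm{NEGap}(\bar\pi)\le\frac{50N\big((J+2)R+1\big)}T .\qquad∎$$

### C.3 Proof of Corollary 5

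For any $\pi\in\Pi$, the numbers $\pi^\star_k|F_k(\pi)|$ are the means of $r\,\mathbf e_\sigma$ under $(\mu^\star,\nu)$ and of $r\,\mathbf e_\tau$ under $(\mu,\nu^\star)$. Lemma A.1 estimates all of them within $1/n$ from $\widetilde O(n)$ episodes.

Apply this with $\pi=\pi^\star$ and $n=N$ to obtain $\hat m$. With probability at least $1-\delta/3$, the vector $w_k=(\hat m_k+2/N)/\pi_k^\star$ is doubly balanced.

Choose $T=\widetilde O(N/\varepsilon)$ so that the expected gap is at most $\varepsilon/8$. Run $O(\log(2/\delta))$ independent copies of Algorithm 1, stopping each at four times the bound on its expected cost. By Markov's inequality, each copy finishes with gap at most $\varepsilon/2$ with probability at least $1/2$. So some copy does, with probability at least $1-\delta/3$.

For each output $\pi$, apply the estimator above with $n=4N/\varepsilon$ and total failure probability $\delta/3$. By (1), this determines $\langle F(\pi),u\rangle$ within $\varepsilon/4$ for all $u\in\Pi$. The output with the smallest estimated gap is therefore an $\varepsilon$-NE. The same estimates give $\mu^\top U\nu$ within $\varepsilon/4$, and hence $V^\star$ within $2\varepsilon$. Halving $\varepsilon$ completes the proof. ∎

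## D Proofs for Section 4

### D.1 Proof of Lemma 9

Assume $\|p\|_\infty=1$. Put $\Theta=K\lambda^8=O(n^{\alpha/4})$, so every rate lies in $[0,\Theta]$. Each $P_v^\theta$ is a signed measure of total mass one and is affine in $\theta$. Hence
$$h(\theta)=\sum_{y'}p(y')\prod_{v\in\mathcal V_{\ell+1}}P_v^\theta(y'_v)$$
is a polynomial in $\theta$ of total degree at most $d$. Define $\tilde p(y^\ell)=\mathbb E[h(\theta)\mid y^\ell]$.

**Degree.** The expectation of a monomial factors over the cells. A cell with exponent below $\lambda$ contributes the same factor whether it is on or off. At most $d/\lambda$ cells have a larger exponent, and the state of each depends on one symbol of $y^\ell$. So $\tilde p$ has degree at most $d/\lambda$.

**Size of $h$.** Let $k$ be the number of overloaded positions. If $k=0$, then $h(\theta)=\mathbb E[p(y^{\ell+1})\mid\theta]$. In general,
$$|h(\theta)|\le(4\Theta)^{\min(k,t)}. \tag{4}$$
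For the exponent $k$, note that $\|P_v^\theta\|_1$ equals $2\rho_v-1\le2\Theta$ if $v$ is overloaded, and $1$ otherwise.

For the exponent $t$, consider $s\mapsto h(s\theta)$. This polynomial has degree at most $t$. It is bounded by $1$ on $[0,1/\Theta]$, where no position is overloaded. A polynomial of degree at most $t$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2x)^t$ at any $x\ge1$, by the extremal property of Chebyshev polynomials. Rescaling gives $|h(\theta)|\le(4\Theta)^t$.

By (4), the error in the lemma is at most
$$2\,\mathbb E\big[(4\Theta)^{\min(k,t)}\mathbf 1\{k\ge1\}\big]\le2\sum_{j=1}^t(4\Theta)^j\,\mathbb P(k\ge j). \tag{5}$$

**Probability of many overloads.** Fix a set $S$ of $j\le t$ positions. Let $f(c)$ count the positions of the form $(c,g)$ in $S$, so that $\|f\|_1=j$ and $\|f\|_2^2\le Gj$. Let $M$ be the normalized adjacency matrix on $\mathcal C_\ell$. If every position of $S$ is overloaded, then
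$$\langle\theta,Mf\rangle=G\sum_{v\in S}\rho_v>Gj .$$
The mean of the left side is at most $11Kj=Gj/2$. Splitting $f$ into its constant and orthogonal parts gives
$$\|Mf\|_2^2\le\frac{j^2}{|\mathcal C_\ell|}+n^{-\alpha}Gj\le2Gjn^{-\alpha}.$$
By Hoeffding's inequality, all of $S$ is overloaded with probability at most
$$\exp\Big(-\frac{Gjn^\alpha}{4\Theta^2}\Big)=\exp\big(-j\,\Omega(n^{\alpha/2})\big).$$
There are at most $|\mathcal V_{\ell+1}|^j=e^{O(j\log n)}$ such sets. Both $\mathbb P(k\ge1)$ and the sum (5) are therefore $o(1)$. ∎

### D.2 Proof of Lemma 8

For a max-player policy $\mu$ and a cell $c=(v,i)\in\mathcal C_\ell$, define
$$\mathrm{dem}(c)=\sum_{a:\,i\in S_a}\mu(a\mid v),\qquad\mathrm{sup}(c)=\sum_{(v',a):\,\Gamma(v',a)=c}\mu(a\mid v').$$
The deficit and the error at level $\ell$ are
$$\mathrm{def}_\ell=\frac1{|\mathcal C_\ell|}\sum_{c\in\mathcal C_\ell}\big(\mathrm{dem}(c)-\mathrm{sup}(c)\big)_+,\qquad e_\ell=\frac1{|\mathcal V_\ell|}\sum_{v\in\mathcal V_\ell}\big(1-\mu(y_v^\ell\mid v)\big).$$
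Recall that $|\mathcal C_\ell|=2m|\mathcal V_\ell|$ and $|\mathcal V_{\ell+1}|=G|\mathcal C_\ell|$. The expected scores of the demand and supply branches of level $\ell$ therefore add up to
$$\frac\Lambda{|\mathcal C_\ell|}\sum_{c\in\mathcal C_\ell}\nu(1\mid c)\big(\mathrm{sup}(c)-\mathrm{dem}(c)\big).$$
Minimizing over $\nu$ gives $-\Lambda\,\mathrm{def}_\ell$. Thus
$$V^\star=\frac12+c_0\max_\mu\Phi(\mu),\qquad\Phi(\mu)=\frac1n\sum_{v\in\mathcal V_0}\mu(1\mid v)-\Lambda\Big(e_L+\sum_{\ell<L}\mathrm{def}_\ell\Big).$$
Call a cell of $\mathcal C_\ell$ *empty* if no symbol of $y^{\ell+1}$ points to it.

**The case $\beta=1$.** Let $\mu$ name the true symbol at every position. The first term of $\Phi$ is then $1$, and $e_L=0$. Also $\mathrm{def}_\ell$ is the fraction of cells that are both on and empty.

Each cell $c$ equals $\Gamma(v,a)$ for exactly $Gq$ pairs $(v,a)$. Given rates with no overload, the positions point to $c$ independently, with probabilities summing to $\theta_c$. An on cell has $\theta_c\ge K$, so it is then empty with probability at most $e^{-K}$. Lemma 9 now gives $\mathbb E\,\mathrm{def}_\ell\le e^{-K}+o(1)$. By (2) and Markov's inequality, $\Phi(\mu)\ge3/4$ with probability at least $0.96-o(1)$.

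**The case $\beta=0$.** Call $v\in\mathcal V_\ell$ *bad* if more than $m/8$ of its $m$ off cells have nonzero rate. Each does so independently with probability at most $1/24$. By Hoeffding's inequality, $v$ is bad with probability at most $e^{-m/72}=o(1)$. Let $\mathrm{bad}_\ell$ be the fraction of bad positions in $\mathcal V_\ell$.

Now take any policy $\mu$. A cell of rate zero is empty. So at a position that is not bad, every false symbol demands at least $m/4-m/8=m/8$ empty cells. The total demand on empty cells is therefore at least $\frac m8|\mathcal V_\ell|(e_\ell-\mathrm{bad}_\ell)$.

Only false symbols point to empty cells, so the total supply to them is at most $|\mathcal V_{\ell+1}|\,e_{\ell+1}$. Dividing both quantities by $|\mathcal C_\ell|$ gives
$$\mathrm{def}_\ell\ge\frac{e_\ell-\mathrm{bad}_\ell}{16}-Ge_{\ell+1}.$$
Equivalently, $e_\ell\le16Ge_{\ell+1}+16\,\mathrm{def}_\ell+\mathrm{bad}_\ell$. Iterating and using $\Lambda=(16G)^L$,
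$$e_0\le\Lambda\Big(e_L+\sum_{\ell<L}\mathrm{def}_\ell+\sum_{\ell<L}\mathrm{bad}_\ell\Big).$$
Since $y^0$ is all zeros, the first term of $\Phi$ is at most $e_0$. Hence $\max_\mu\Phi(\mu)\le\Lambda\sum_\ell\mathrm{bad}_\ell$. The right side has expectation $o(1)$, so it is at most $1/4$ with probability $1-o(1)$. ∎

### D.3 Proof of Theorem 6

Take $n=\lfloor N^{1/(1+3\alpha)}\rfloor$. For large $N$ the game has at most $N$ nodes and $N$ sequences. Put $\varepsilon_0=c_0/5$ and $\kappa=\varepsilon/\varepsilon_0$. Replace each payoff $r_z\in\{0,1\}$ by a Bernoulli reward with mean $\frac12+\kappa(r_z-\frac12)$. This multiplies $V^\star-\frac12$ by $\kappa$. Part (a) is the case $\kappa=1$, in which nothing changes.

Suppose an algorithm estimates the value within $\varepsilon$ with probability $2/3$. Let it accept when its estimate exceeds $\frac12+\kappa c_0/2$. By Lemma 8, it identifies $\beta$ with probability at least $0.95\cdot\frac23>0.63$ for each value of $\beta$. Therefore
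$$\mathbb P(\text{accept}\mid\beta=1)-\mathbb P(\text{accept}\mid\beta=0)>1/4. \tag{6}$$

Assume it makes at most $\lfloor t/2\rfloor/(6\kappa)$ queries. By Lemma A.4, its acceptance probability is within $o(1)$ of a function $p_L$ of degree at most $t$, on every input string. In particular $\|p_L\|_\infty\le1+o(1)$.

Apply Lemma 9 repeatedly to obtain $p_{L-1},\dots,p_0$. Each step divides the degree by $\lambda$, keeps the supremum norm at most $1+o(1)$, and changes the expectation given $\beta$ by $o(1)$. Since $\lambda^L\ge n>t$, the function $p_0$ is constant. The left side of (6) is then $o(1)$, a contradiction.

The algorithm thus makes more than $\varepsilon_0\lfloor t/2\rfloor/(6\varepsilon)$ queries. Because $\frac{1-\alpha}{1+3\alpha}>1-4\alpha=1-\gamma$, this exceeds $N^{1-\gamma}/\varepsilon$ once $N$ is large in terms of $\gamma$. ∎

### D.4 Proof of Proposition 7

We use the dimension argument of Farhi et al. (1999). Chance picks one of $X=\lfloor(N-2)/2\rfloor$ infosets $x$ uniformly, and the max-player guesses a bit $y_x$. With $\kappa=8\varepsilon$, a correct guess has mean reward $\frac{1+\kappa}2$ and a wrong one has $\frac{1-\kappa}2$. An $\varepsilon$-NE guesses wrongly with probability at most $1/8$. Rounding it gives a string $\hat y$ within Hamming distance $X/4$ of $y$.

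Put $d=\lfloor X/100\rfloor$ and suppose there are at most $d/(6\kappa)$ queries. By Lemma A.4, the final states are within $2^{-d}$ of vectors of norm at most $2$ in a fixed subspace of dimension at most $\sum_{i\le d}\binom Xi\le2^{0.09X}$.

Let $P$ project onto this subspace, and let $M_{\hat y}$ be the output projectors. Each of these vectors gives $\hat y$ weight at most $4\operatorname{tr}(PM_{\hat y})$. Each $\hat y$ is within distance $X/4$ of at most $2^{0.82X}$ strings. For uniform $y$, the success probability is therefore at most
$$2^{-X}\cdot2^{0.82X}\cdot4\operatorname{tr}P+3\cdot2^{-d}=o(1).$$
Hence more than $d/(6\kappa)=\Omega(N/\varepsilon)$ queries are required. ∎
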